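# Outward rotations on clauses of all sizes, with applications to MAX NAE-SAT and to satisfiable instances of MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwick conjectured in 1999 that a symmetric configuration of vectors is the worst case for outward rotations on every not-all-equal clause of size at least 4. We prove enough of this conjecture to make the two performance guarantees he derived from it unconditional. We obtain a randomized 0.863-approximation algorithm for *satisfiable* instances of MAX SAT and MAX NAE-SAT, for which no ratio above 7/8 is possible unless P=NP, and a randomized 0.797-approximation algorithm for general instances of MAX NAE-SAT. We prove the conjecture itself for all clause sizes when the rotation angle is at least $\pi/3$, and for all sufficiently large clause sizes at every fixed positive angle. The conjecture is not settled in full.

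## 1 Introduction

Approximation algorithms for MAX SAT and MAX NAE-SAT must handle clauses of all sizes at once. The hyperplane rounding of Goemans and Williamson [GW95] does well on short clauses, and a random assignment does well on long ones. Zwick [Zwi99] interpolated between the two by rotating the vectors *outward* before rounding them.

The resulting algorithm is simple, but its analysis is not. A clause of size $k$ fails with twice a $k$-dimensional Gaussian orthant probability, and this probability has to be maximized over a polytope of dimension $\binom k2$, for every $k$. Zwick conjectured that the worst configuration is symmetric. This would give ratios of about 0.7977 for MAX NAE-SAT and 0.8636 for its satisfiable instances. Later algorithms [AW02], [ABZ06], [BHPZ21] rely on the same conjecture or on variants of it. The ratios that were actually proved are much lower. The best ones known to us are 0.7499 for MAX NAE-SAT [ZYH04] and 5/6 for MAX SAT [Den26], even for satisfiable instances.

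We show here that both of Zwick's guarantees hold. In particular, given a satisfiable CNF formula, we can satisfy an expected 86.3% of the weight of its clauses in polynomial time. By Håstad's theorem [Hås01], satisfying noticeably more than 87.5% is NP-hard.

We never evaluate the orthant probability of a general configuration. Instead, we study a worst configuration through its optimality conditions. These say that the configuration is a combination of *minimum cuts* of a certain weighted graph, so it has the structure of a tree. We show, using an isoperimetric inequality and induction on $k$, that a counterexample would have to be a star. We then show that the edges of a worst star have equal lengths.

Two computations are taken from the literature. One is the computer-assisted analysis of clauses of size 4 [KZ97], [Zwi02]. The other is Zwick's evaluation of the one-dimensional integrals for the symmetric configurations, which is used only in deriving the two numerical ratios. The calculations that we add can be checked with a table of the normal distribution.

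## 2 Outward rotations

### 2.1 Background

A clause $\mathrm{NAE}(z_1,\dots,z_k)$, on distinct variables, is satisfied if its literals are not all equal. The canonical semidefinite relaxation [KZ97] assigns a unit vector to every literal, with opposite vectors for complementary literals. The value $relax(v_1,\dots,v_k)$ of a clause is the largest $z$ for which some distribution on $x\in\{-1,1\}^k$ has $E[x_ix_j]=v_i\cdot v_j$ and gives probability $z$ to the non-constant vectors.

An outward rotation by an angle $\gamma$ multiplies the inner products between vectors of different variables by $c=\cos^2\gamma$. The rotated vectors $v_i'$ are then rounded using a random hyperplane. We assume throughout that $0<c<1$. Let $\beta_k(c)$ be the infimum, over all clauses of size $k$ with positive value, of the probability that the clause is satisfied divided by its value.

In the *symmetric configuration*, $v_i\cdot v_j=1-4/k$ for all $i\ne j$. It has value 1. Let $s_k(c)$ be the probability that it is satisfied, so that $\beta_k(c)\le s_k(c)$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, and $\rho=c(1-4/k)$,
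$$s_3=\frac34+\frac3{2\pi}\arcsin\frac c3,\qquad s_k=1-2\int_{-\infty}^{\infty}\Phi\Big(x\sqrt{\tfrac{\rho}{1-\rho}}\Big)^k\varphi(x)\,dx\quad(k\ge4).$$
In particular $s_4=7/8$. Conjecture 5.3 of [Zwi99] states that $\beta_k=s_k$ for every $k\ge4$ and every angle.

**Theorem 2.1 ([KZ97], [Zwi02])** *A random hyperplane separates four unit vectors with probability at least $\frac78\, relax(v_1,\dots,v_4)$.*

Let $c_1=\cos^2 0.4555\simeq0.80648$ and $c_2=\cos^2 0.5720\simeq 0.70698$. The following are the evaluations behind Theorem 5.5 of [Zwi99], rounded down. They involve no conjecture.

**Fact 2.2 ([Zwi99])** *We have $s_k(c_1)\ge0.797$ and $s_k(c_2)\ge0.863$ for all $k\ge3$. Also,*
$$\beta_2(c_1)=\min_{0<z\le1}\frac{\arccos(c_1(1-2z))}{\pi z}\ge0.797 .$$

### 2.2 New results

**Theorem 2.3**

*(i) If $c\le1/\sqrt2$ and $k\ge4$, then $\beta_k\ge\min\{s_4,\dots,s_k\}$. Hence $\inf_{k\ge4}\beta_k=\inf_{k\ge4}s_k$.*

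*(ii) If $c\le0.807$ and $k\ge8$, then $\beta_k\ge\min\{4/5,\beta_7,s_8,\dots,s_k\}$.*

*(iii) For every $c<1$ there is a $k_0$ such that $\beta_k=s_k$ for all $k\ge k_0$. If $c\le1/4$, we can take $k_0=4$.*

**Theorem 2.4** *There are randomized polynomial time algorithms with the following expected performance ratios:*

*(i) 0.863 for satisfiable instances of MAX SAT and of MAX NAE-SAT, for MAX SAT without unit clauses, and for MAX NAE-SAT with all clauses of size at least 3;*

*(ii) 0.797 for MAX NAE-SAT, and hence for MAX SET SPLITTING.*

| problem | proved before | proved here | conjectured elsewhere |
|---|---|---|---|
| satisfiable MAX SAT | 5/6 [Den26] | 0.863 | 0.8698 [BHPZ21] |
| satisfiable MAX NAE-SAT | 0.7499 [ZYH04] | 0.863 | 0.8698 [BHPZ21] |
| MAX NAE-SAT | 0.7499 [ZYH04] | 0.797 | 0.8279 [ABZ06] |

*Figure 1: Performance ratios when clauses of all sizes are allowed.*

## 3 Extremal configurations

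Put $\sigma^2=1-c$ and $\nu=\sigma^2/4$. A *cut* is a partition of $[k]$ into two nonempty sides, and is named by either side. A *configuration* is a vector of weights $\mu_S\ge0$ on the cuts, with *mass* $t=\sum_S\mu_S\le c$. We write $\mu_i$ for $\mu_{\{i\}}$.

A clause of value $z$ gives a configuration of mass $cz$: multiply the probability of each cut by $c$. The projections of the rotated vectors on a Gaussian vector are then distributed as
$$X_i=\sqrt{c-t}\,g_0+\sum_S\epsilon_i(S)\sqrt{\mu_S}\,g_S+\sigma\xi_i .\tag{1}$$
Here $g_0,g_S,\xi_i$ are independent standard normal variables, and $\epsilon_i(S)$ is $-1$ for $i\in S$ and $+1$ otherwise. Let $\Sigma=(\rho_{ij})$ be the covariance matrix of $X$, and $\psi$ its density. For $i\neq j$,
$$\rho_{ij}=\cos\vartheta_{ij}=1-2d_{ij},\qquad d_{ij}=2\nu+\sum_{S\text{ separates }i,j}\mu_S .$$

| symbol | meaning |
|---|---|
| $F(x)$ | $\Pr[X_i\ge-x_i\text{ for all }i]$ |
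| $N=1-2F(0)$ | the probability that the clause is satisfied |
| $a_i=\partial_iF(0)$ | the integral of $\psi$ over the facet $x_i=0$ of the positive orthant |
| $w_{ij}=\partial_i\partial_jF(0)$ | the integral of $\psi$ over the face $x_i=x_j=0$ |
| $w(S)$, $w(i)$ | $\sum_{i\in S,\,j\notin S}w_{ij}$, and $w(\{i\})$ |
| $\lambda$ | the minimum of $w(S)$ over all cuts |
| $N_k(t)$ | the minimum of $N$ over configurations of mass $t$ |

*Figure 2: Notation.*

All the $w_{ij}$ are positive. We have $w_{ij}=Q_{ij}/(2\pi\sin\vartheta_{ij})$, where $Q_{ij}=\Pr[X\ge0\mid X_i=X_j=0]$. Plackett's identity [Pla54] states that $\partial F(0)/\partial\rho_{ij}=w_{ij}$, and therefore $\partial N/\partial\mu_S=4w(S)$.

A configuration attaining $N_k(t)$ is *extremal*. A configuration is a *star* if every cut of positive weight has a side with one element. Two cuts *cross* if each side of one meets both sides of the other.

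**Lemma 3.1** *In an extremal configuration, every cut of positive weight has $w(S)=\lambda$, and no two such cuts cross.*

*Proof.* If $\mu_S>0$ and $w(S)>\lambda$, moving weight from $S$ to a minimum cut decreases $N$. The second claim is the usual uncrossing argument: if $S$ and $S'$ cross, then $w(S)+w(S')>w(S\cap S')+w(S\cup S')\ge2\lambda$. ∎

Let $\vartheta=\arccos c$ and $D_k=\big(\pi+(k-4)\vartheta/2\big)\sin\vartheta$.

**Lemma 3.2** *For $k\ge3$ and $0\le t\le c$,*
$$N_k(t)\ge N_k(c)\big(1-2(c-t)/D_k\big).$$
*An extremal configuration of mass $c$ has $\lambda\le1/(2D_k)$. If $c\le0.807$, or if $k$ is large enough in terms of $c$, then $\beta_k=N_k(c)$.*

*Proof.* Consider the cone $\{g\in\mathbb R^k: v_i'\cdot g\ge0\text{ for all }i\}$. Its $k$-th conic intrinsic volume is $F(0)$, and its $(k-2)$-nd is $\sum_{i<j}Q_{ij}\vartheta_{ij}/(2\pi)$. By the Gauss–Bonnet formula, the intrinsic volumes of either parity sum to $1/2$ [SW08, Section 6.5]. Hence
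$$\sum_{i<j}w_{ij}\vartheta_{ij}\sin\vartheta_{ij}\le N/2 .$$
The function $\vartheta_{ij}\sin\vartheta_{ij}$ is concave in $\rho_{ij}\in[-c,c]$. It is thus at least $\vartheta\sin\vartheta+b(c-\rho_{ij})/2$, where
$$b=\frac{(\pi-2\vartheta)\sin\vartheta}{c}=\frac{2\arcsin c}{\tan(\arcsin c)}\le2 .$$
In an extremal configuration of mass $t$ we have $\sum w_{ij}\ge k\lambda/2$ and $\sum w_{ij}(c-\rho_{ij})/2=t\lambda$. It follows that $\lambda D(t)\le N_k(t)/2$, where $D(t)=D_k-b(c-t)>0$. This gives the bound on $\lambda$.

Adding weight to a minimum cut shows that the upper right derivative of the continuous function $N_k$ is at most $4\lambda\le2N_k(t)/D(t)$. So $N_k(t)\ge N_k(c)(D(t)/D_k)^{2/b}$, and Bernoulli's inequality gives the first claim.

If $D_k\ge2c$, the first claim gives $N_k(cz)\ge zN_k(c)$, and so $\beta_k=N_k(c)$. Now $D_k$ increases to infinity with $k$. The ratio $D_3/c$ increases with $\vartheta$, and exceeds 2 at $c=0.807$. ∎

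**Lemma 3.3** *If $c\le0.807$, then $\beta_3=s_3$ and $\beta_4=s_4=7/8$.*

*Proof.* By Lemma 3.2 we may assume that the mass is $c$. For $k=4$, the rotated Gram matrix is a convex combination of the original one and the identity matrix. Both have value 1, so Theorem 2.1 applies.

For $k=3$ we have $N=\frac34-\frac1{2\pi}\sum\arcsin\rho_{ij}$, with $\sum\rho_{ij}=-c$ and $|\rho_{ij}|\le c$. If no $\rho_{ij}$ is positive, concavity gives $\sum\arcsin\rho_{ij}\le-3\arcsin(c/3)$. If one of them is $x>0$, the other two are negative, and the sum is at most $\arcsin x-2\arcsin\frac{c+x}2$. This does not increase on $[0,c]$, so the same bound holds. ∎

We also need some facts about truncated normal variables. An $N(\tau,1)$ variable conditioned to be positive has density $h=\varphi(\tau)/\Phi(\tau)$ at 0, mean $x=\tau+h$, and variance $dx/d\tau=1-hx$. We write $h=H(x)$.

**Lemma 3.4** *(i) $H$ is convex and decreasing, and $xH(x)\ge1-x^2$.*

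*(ii) If $q$ is a density on $[0,\infty)$ with mean $\bar x$, and $q(x)e^{x^2/(2v)}$ is log-concave, then $q(0)\bar x^2\le(2/3)^{3/2}\sqrt v$.*

*Proof.* (i) The function $h(\tau)$ is convex and decreasing [Sam53], and $H'=h'/(1+h')$. A log-concave variable on $[0,\infty)$ has variance at most the square of its mean, so $1-hx\le x^2$.

(ii) Take $v=1$, and let $q_0$ be the truncated normal density with mean $\bar x$. As $\log(q/q_0)$ is concave, the set $\{q>q_0\}$ is an interval. If it contained 0, then $q$ would have the smaller mean. Hence $q(0)\le H(\bar x)$. Finally, $hx^2\to0$ as $\tau\to\pm\infty$. At a critical point $x^2+2hx=2$, and so $hx^2=x(2-x^2)/2\le(2/3)^{3/2}$. ∎

From now on the mass is $c$. We put $p_i=\nu+\mu_i$ and $L=c+k\nu=1+(k-4)\nu$.

## 4 Stars

**Proposition 4.1** *Let $k\ge4$. Suppose that $c\le0.807$, or that $k$ is large enough in terms of $c$. If an extremal configuration of mass $c$ is a star, then it is the symmetric configuration.*

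*Proof.* Suppose that $p_1>p_2$. Then $\mu_1>0$, so $w(1)=\lambda\le w(2)$. Hence $w_{1l}\le w_{2l}$ for some $l\ge3$. We derive a contradiction from this. Let $J=[k]\setminus\{1,2,l\}$.

*Step 1: linear identities.* In a star, $\Sigma_{ij}=4p_i\delta_{ij}+1-2p_i-2p_j$ and $\sum p_i=L$. For $x\in\mathbb R^k$, put
$$y=\Sigma^{-1}x,\qquad\Theta=\tfrac12\sum y_i,\qquad G=\sum(1-2p_i)y_i .$$
Then
$$x_i=G+4p_i(y_i-\Theta).\tag2$$
Let $\nu_0=\frac{k-4}{k-2}\nu$ and $\omega_i=1-\nu_0/p_i$, so that $\frac2{k-2}\le\omega_i\le1$ and $W=\sum\omega_i>2$. Summing (2), first with weights 1 and then with weights $\omega_i$, gives
$$\sum x_i=(k-2)G-4(k-4)\nu\Theta,\qquad\sum\omega_ix_i=(W-2)G.\tag3$$

*Step 2: exchanging two coordinates.* Let $x$ lie on the face $x_2=x_l=0$, and let $x^*$ be obtained from $x$ by exchanging its first two coordinates. Then $\log(\psi(x^*)/\psi(x))$ equals $x_1$ times the value of $y_1-y_2$ at $(x+x^*)/2$. By (2) and (3), this is a positive constant times
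$$x_1\Big(\sum_{j\in J}\omega_jx_j-\frac n2x_1\Big),\qquad\text{where } n=W-2-\omega_1-\omega_2 .$$
The integrals of $\psi(x^*)$ and $\psi(x)$ over the face are $w_{1l}$ and $w_{2l}$. By Jensen's inequality, the displayed expression has nonpositive mean under $\psi$ on the face.

Let bars denote means under the probability measure on the face with density proportional to $x_1\psi(x)$. We have shown that $\sum_J\omega_j\bar x_j\le n\bar x_1/2$, so $n>0$. Define $\xi$ by $\bar x_1=2\xi(1+1/n)$. Since $\sum_J\omega_j=n+2-\omega_l\ge n+1$, we get
$$\sum_J\omega_j(\bar x_j-\xi)\le0.\tag4$$
Let $\eta=\bar x_1-\bar G$. By the second identity in (3),
$$\eta\ge\frac{n/2+\omega_2}{n+\omega_1+\omega_2}\,\bar x_1\ge\xi .$$

*Step 3: constraints on the means.* Write $f_i=\bar y_i$ and $\theta=\bar\Theta$. Since $y_i=-\partial_i\log\psi$, we can integrate by parts. This shows that $f_1$ is the mean of $1/x_1$, and that $f_j$, for $j\in J$, is the density of $x_j$ at 0.

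Before the weighting by $x_1$, the law of $x_1$ is log-concave, so its second moment is at most twice the square of its mean. This says that
$$\bar x_1f_1\le2.\tag5$$
Given all the variables in (1) except $\xi_j$, the coordinate $x_j$ is a normal variable of variance $\sigma^2$ conditioned to be positive. The convexity of $H$ therefore gives $f_j\ge f(\bar x_j)$, where $f(x)=H(x/\sigma)/\sigma$.

By (2), $\eta=4p_1(f_1-\theta)$ and $\bar G-\bar x_j=4p_j(\theta-f_j)$. The first identity in (3) becomes $\sum_J(\bar G-\bar x_j)=\eta+4(k-4)\nu\theta$. Equivalently,
$$4\Gamma\theta=\eta+4\sum_Jp_jf_j,\qquad\Gamma=\nu+\sum_J\mu_j=1-p_1-p_2-p_l.\tag6$$
In particular $\theta>0$, and the average of the $\bar x_j$ over $J$ is below $\bar G<\bar x_1$.

This already settles the case of large $k$. By (6) and convexity, $f_1>\theta\ge\nu\sum_Jf_j\ge\nu(k-3)f(\bar x_1)$. On the face, $x$ is obtained from $y$ by applying a conditional covariance matrix, whose entries are at most 1. So $\bar x_1\le f_1+\sum_Jf_j\le(1+1/\nu)f_1$, and (5) gives $\bar x_1^2\le2(1+1/\nu)$. The function $xf(x)$ is bounded away from 0 on bounded intervals, so (5) fails for large $k$. We assume from now on that $c\le0.807$.

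*Step 4: a lower bound on $f_1$.* Let $f=f(\xi)$ and $\kappa=-f'(\xi)>0$. The index $j\in J$ with the smallest $\bar x_j$ has $\bar x_j\le\xi$ and $\bar x_j\le\bar G$, so $\theta\ge f_j\ge f$. By convexity, $f_j-f\ge-\kappa(\bar x_j-\xi)$ for all $j\in J$. Combining this with $\bar x_j=\bar G-4p_j(\theta-f_j)$ gives
$$\bar x_j-\xi\ge\varepsilon_j,\qquad f_j-f\ge-\kappa\varepsilon_j,\qquad\text{where }\varepsilon_j=\frac{\bar G-\xi-4p_j(\theta-f)}{1+4\kappa p_j}.$$
By (4), $\sum\omega_j\varepsilon_j\le0$. As $p_j$ grows, $\varepsilon_j$ changes sign at most once, from positive to negative, while $\mu_j/\omega_j=p_j(p_j-\nu)/(p_j-\nu_0)$ does not decrease. Hence $\sum\mu_j\varepsilon_j\le0$ as well. It follows that
$$\sum_J\mu_jf_j\ge(\Gamma-\nu)f,\qquad\sum_Jf_j\ge\sum_J\omega_jf_j\ge(n+1)f .$$
Substitute these in (6), and use $\eta\ge\xi$ and $\Gamma+p_1\le1-2\nu$. We obtain
$$f_1\ge f+\frac{\xi+\sigma^2nf}{4\Gamma}+\frac{\xi}{4p_1}\ge f+\frac{\big(\sqrt{\xi+\sigma^2nf}+\sqrt\xi\big)^2}{4-2\sigma^2}.$$

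*Step 5: the contradiction.* Let $x=\xi/\sigma$ and $h=H(x)$. As $\sigma^2/(4-2\sigma^2)\ge0.0534$, inequality (5) gives
$$1\ge\Big(1+\frac1n\Big)\Big(xh+0.0534\big(\sqrt{x^2+nxh}+x\big)^2\Big).$$
For $r\ge0$ we have $(\sqrt{1+r}+1)^2\ge\min\{4+5r/3,\ 6+r\}$. Also, $(1+1/n)(A+nB)\ge(\sqrt A+\sqrt B)^2$. Hence at least one of
$$\Psi_1=\sqrt{xh+0.2136x^2}+\sqrt{0.089xh},\qquad\Psi_2=\sqrt{xh+0.32x^2}+\sqrt{0.0534xh}$$
is at most 1.

For $x\le0.65$, both exceed 1 because $xh\ge1-x^2$. For $x\ge2.48$, both clearly exceed 1. In between we use the tangents $x+Bh=A$ to the graph of $H$ at $\tau=0.5,\,1,\,1.5,\,2$, for which $(A,B)$ is approximately
$$(1.4909,\,0.9462),\quad(1.7766,\,1.7004),\quad(2.1102,\,3.3966),\quad(2.4866,\,7.807).$$
The four successive segments of the following polygon lie below these four tangents.

| $(x,h)$ | (0.65, 0.88) | (1.13, 0.38) | (1.44, 0.197) | (1.82, 0.085) | (2.48, 0) |
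|---|---|---|---|---|---|
| $\min\{\Psi_1,\Psi_2\}\ge$ | 1.01 | 1.03 | 1.01 | 1.04 | 1.14 |

The functions $\Psi_1$ and $\Psi_2$ are concave in $(x,h)$ and increasing in $h$. They therefore exceed 1 on the whole graph of $H$, a contradiction. ∎

## 5 Trees

**Proposition 5.1** *Let $k\ge5$. An extremal configuration of mass $c$ is a star in each of the following cases:*

*(I) $c\le1/\sqrt2$, and $N_k(c)<\beta\le N_{k-1}(c)$ for some $\beta\le7/8$;*

*(II) $c\le0.807$, $k\ge8$, and $N_k(c)<\beta\le N_{k-1}(c)$ for some $\beta\le4/5$;*

*(III) $c\le1/4$, or $k$ is large enough in terms of $c$.*

Throughout this section we consider an extremal configuration of mass $c$ that is not a star.

### 5.1 A light cluster

Write $a(S)=\sum_{i\in S}a_i$. Consider the cuts of positive weight in which both sides have at least two elements. Among their sides with $a(S)\le a([k])/2$, choose a minimal one, $S$. Let $m=|S|$.

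By Lemma 3.1, a cut of positive weight that splits $S$ has a side strictly contained in $S$. By minimality, this side is a singleton. Hence there are numbers $r_l\ge\nu$ such that
$$d_{ij}=p_i+p_j,\qquad d_{il}=p_i+r_l\qquad(i,j\in S,\ l\notin S).\tag7$$
Put $T_i=\lambda^{-1}\sum_{j\neq i}w_{ij}d_{ij}$, so that $T_i\ge2\nu$. Put $T=\sum_{i\in S}T_i$.

**Lemma 5.2** $\;2\nu m\le T\le L-\sqrt{L(L-1)}$.

*Proof.* The first inequality is immediate. For the second, integration by parts gives $\partial_i^2F(0)=-\sum_{j\ne i}\rho_{ij}w_{ij}$. Therefore
$$x^{\mathsf T}\nabla^2F(0)\,x=2\lambda\sum_iT_ix_i^2-\sum_{i<j}w_{ij}(x_i-x_j)^2 .$$
The function $F$ is log-concave [Pré73], so this is nonpositive whenever $\sum a_ix_i=0$. Take $x=\mathbf 1_S-q\mathbf 1$, where $q=a(S)/a([k])\le1/2$. We have $w(S)=\lambda$ and
$$\sum_iT_i=\frac2\lambda\Big(2\nu\sum_{i<j}w_{ij}+c\lambda\Big)\ge2L .$$
Hence $T(1-2q)+2Lq^2\le1/2$. As $L>1$, the number $y=1-2q$ is positive, and
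$$T\le L-\tfrac12\big((L-1)/y+Ly\big)\le L-\sqrt{L(L-1)} .\qquad∎$$

The upper bound decreases to $1/2$ as $L$ grows.

For $U\subseteq[k]$, let $\alpha(U)$ be the sum of the numbers $a_i$ computed for the subvector $(X_i)_{i\in U}$. Let $X'$ be an independent copy of $X$. Then $\alpha(U)/\varphi(0)$ is the probability that the points $(X_i,X_i')$, $i\in U$, lie in a half-plane through the origin. Indeed, the term of $i$ is the probability that they do and that point $i$ comes first in clockwise order.

So $\alpha(U)$ decreases as $U$ grows. Writing $\alpha=\alpha(S)$, we get $a(S)\le a([k])/2\le\alpha/2$. We may therefore define $u\ge0$ by $a(S)=\alpha\,\Phi(-u)$. Put
$$A=\frac{a(S)}\lambda,\qquad\bar d=\frac1\lambda\sum_{j\in S,\,l\notin S}w_{jl}d_{jl},\qquad R(u)=\frac{\Phi(-u)}{\varphi(u)} .$$

**Lemma 5.3** $\;\alpha\varphi(u)\le\lambda\min\{1,2\sqrt{\bar d}\}$. *In particular, $A\le R(u)$.*

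*Proof.* Embed the rotated vectors in $\mathbb R^n$. Let $Y$ be the boundary of the spherical polytope $\{g\in S^{n-1}:v_j'\cdot g\ge0\text{ for }j\in S\}$. With its intrinsic metric, $Y$ is an Alexandrov space of dimension $n-2$ and curvature at least 1 [BGP92].

In such a space the Lévy–Gromov inequality holds [CM17]. With volumes normalized, it says that a subset has boundary measure at least that of a cap in $S^{n-2}$ of the same volume.

We apply it to the part of $Y$ on which $v_l'\cdot g\ge0$ for all $l\notin S$. The volume of $Y$ is $\sqrt{2\pi}\,\alpha|S^{n-2}|$, and this part has relative volume $a(S)/\alpha=\Phi(-u)$. Its boundary in $Y$ consists of faces of volume $2\pi w_{jl}\sin\vartheta_{jl}\,|S^{n-3}|$, for $j\in S$ and $l\notin S$.

As $n\to\infty$, we have $|S^{n-3}|/|S^{n-2}|\sim\sqrt{n/(2\pi)}$, and the boundary measure of the cap is asymptotic to $\sqrt n\,\varphi(u)$. Therefore
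$$\sum_{j\in S,\,l\notin S}w_{jl}\sin\vartheta_{jl}\ge\alpha\varphi(u).$$
Now use $\sin\vartheta_{jl}\le\min\{1,2\sqrt{d_{jl}}\}$, $w(S)=\lambda$, and Jensen's inequality. ∎

We next bound $A$ from below. For $i,j\in S$, let $M_{ij}$ be the integral of $x_i\psi$ over the facet $x_j=0$. Integration by parts gives $M_{ij}=\sum_{l\ne j}(\rho_{il}-\rho_{ij}\rho_{jl})w_{jl}$. By (7), $\rho_{il}=\rho_{jl}+2(p_j-p_i)$ for all $l\ne i,j$. Hence
$$M_{ij}=2d_{ij}\big(w(j)-2\lambda T_j+w_{ij}\big)+2(p_j-p_i)\big(w(j)-w_{ij}\big).\tag8$$
On this facet, $x_i$ has density $w_{ij}/a_j$ at 0 and mean $M_{ij}/a_j$. By Prékopa's theorem, Lemma 3.4(ii) applies with $v=\sin^2\vartheta_{ij}\le4d_{ij}$. It gives
$$a_j\ge\sqrt{3/2}\,\Big(\frac{w_{ij}M_{ij}^2}{2\sqrt{d_{ij}}}\Big)^{1/3}.\tag9$$

*Proof of Proposition 5.1, case (III).* If $c\le1/4$, then $L\ge19/16$, and Lemma 5.2 gives $3/4\le T<0.72$, a contradiction.

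Now let $k$ be large enough that $T\le1/2+2\nu$. Then $T_j\le1/2$ for all $j\in S$. Also $m\le1/(2\nu)$, since $T\le1$. The weights $w_{ij}$ inside $S$ sum to at least $(m-1)\lambda/2$. So some pair has $w_{ij}\ge\lambda/m\ge2\nu\lambda$, and we may assume that $p_j\ge p_i$.

By (8), $M_{ij}\ge2d_{ij}w_{ij}$. By (9), $a_j\ge w_{ij}\sqrt{d_{ij}}\ge(2\nu)^{3/2}\lambda$. Lemma 5.3 now bounds $u$ from above in terms of $c$. The number $\alpha$ is bounded from below in terms of $c$, because $m$ is bounded and $\Sigma\succeq\sigma^2I$. So $\lambda\ge\alpha\varphi(u)$ is bounded away from 0. This contradicts $\lambda\le1/(2D_k)$ for large $k$. ∎

### 5.2 Deleting a literal

Cases (I) and (II) provide one more piece of information: deleting a literal does not produce a smaller counterexample.

**Lemma 5.4** *In cases (I) and (II), $w(i)=\lambda$ for all $i$, and $\mu_i+\mu_j\ge87w_{ij}^2$ for all $i\ne j$.*

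*Proof.* Let $C_i>0$ be the probability that $X_i$ is the only negative coordinate. Deleting index $i$ decreases $N$ by $2C_i$ and the mass by $\mu_i$. By Lemma 3.2, $N-2C_i\ge\beta(1-2\mu_i/D_{k-1})$. As $N<\beta$,
$$C_i<\beta\mu_i/D_{k-1}.\tag{10}$$
So $\mu_i>0$, and $w(i)=\lambda$ by Lemma 3.1.

Let $g(x_i,x_j)$ be the integral of $\psi$ over nonnegative values of the other coordinates, so that $g(0)=w_{ij}$. Put $U_i=\sqrt{\mu_i}\,g_{\{i\}}$. In (1), the other coordinates involve $U_i$ and $U_j$ only through their sum. The part of $U_j-U_i$ that is independent of this sum has variance $e=4\mu_i\mu_j/(\mu_i+\mu_j)$.

Together with $\xi_i$ and $\xi_j$, this part forms a Gaussian summand of $(X_i,X_j)$ that is independent of the remaining summand and of the other coordinates. With $v=2\nu$, its density is proportional to $e^{-\Xi/2}$, where
$$\Xi(x)=\frac{(x_i+x_j)^2}{4v}+\frac{(x_i-x_j)^2}{4(v+e)} .$$
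So $g\,e^{\Xi/2}$ is a mixture of exponentials of linear functions, and is log-convex. In particular, $g(x)g(-x)\ge w_{ij}^2e^{-\Xi(x)}$. By the Cauchy–Schwarz inequality,
$$\sqrt{C_iC_j}\ge w_{ij}\int_{x_i<0<x_j}e^{-\Xi/2}\,dx=w_{ij}\cdot4v\chi\tan\chi,\qquad\tan^2\chi=1+e/v .$$

We claim that $4v\chi\tan\chi\ge5\sqrt{ve}$, which is equivalent to $(4\chi/5)^2+\cot^2\chi\ge1$. The convex function $\cot\chi+4\chi/3$ has its minimum, which exceeds $1.97$, at $\chi=\pi/3$. By Cauchy–Schwarz, $(4\chi/5)^2+\cot^2\chi\ge1.97^2/(1+25/9)>1$, as claimed.

Combining this with (10) gives
$$\mu_i+\mu_j\ge200\nu(D_{k-1}/\beta)^2w_{ij}^2 .$$
In case (I), $\nu\ge0.0732$ and $D_{k-1}\ge2.22$. In case (II), $\nu\ge0.04825$ and $D_{k-1}\ge2.41$. In both cases the coefficient exceeds 87. ∎

By Lemma 5.2, we have $2\nu\ge e_0$ and $T\le\Lambda$ with the following constants.

- In case (I), $e_0=0.1464$ and $\Lambda=0.793$, so that $m\le5$.
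- In case (II), $e_0=0.0965$ and $\Lambda=0.714$, so that $m\le7$.

For $i,j\in S$, put $\hat w_{ij}=w_{ij}/\lambda$. We have $w(i)=w(S)=\lambda$, and the cuts $\{i,j\}$ and $S\setminus\{i\}$ have $w$-value at least $\lambda$. Together with Lemma 5.4, this gives
$$\sum_{i<j}\hat w_{ij}=\frac{m-1}2,\qquad\hat w_{ij}\le\frac12,\qquad\sum_{j\neq i}\hat w_{ij}\ge\frac12,\qquad d_{ij}\ge e_0+87\lambda^2\hat w_{ij}^2,\tag{11}$$
where the sums are over $S$.

**Lemma 5.5** *In cases (I) and (II), $\alpha\ge\alpha_m\varphi(0)$, where $\alpha_2=1$ and $\alpha_m=1-(m-1)/15$ for $m\ge3$.*

*Proof.* Two points always lie in a half-plane, so let $m\ge3$. Let $s=\sum_{i\in S}p_i$. By (7) and (11), $T\ge3s/2+\nu$, so $s\le0.48$.

Three of the points $(X_i,X_i')$ surround the origin with probability $E/(2\pi)$, where $E$ is the area of the spherical triangle spanned by the three rotated vectors. Let $r\le s$ be the sum of their three numbers $p_i$. Their three correlations then sum to $3-4r$.

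By log-concavity of the determinant, their Gram determinant $\Delta$ is largest when the correlations are equal. So $\Delta\le(3-8r/3)(4r/3)^2$. The area formula $\tan(E/2)=\sqrt\Delta/(4-4r)$ gives
$$E\le\frac{2r}3\cdot\frac{\sqrt{3-8r/3}}{1-r}\le1.7r .$$

If all $m$ points surround the origin, then at least $m-2$ triples do, since each further point can replace a vertex of one such triple. The probability that they surround it is therefore at most
$$\frac{1.7\binom{m-1}2s}{2\pi(m-2)}\le\frac{m-1}{15}.\qquad∎$$

*Proof of Proposition 5.1, cases (I) and (II).* We first bound $u$ from below. By (11) and the convexity of $x^3$,
$$\Lambda\ge T=\bar d+2\sum_{i<j}\hat w_{ij}d_{ij}\ge\bar d+(m-1)\big(e_0+87\lambda^2/m^2\big).$$
The arithmetic–geometric mean inequality now bounds $4\bar d\lambda^2$. By Lemmas 5.3 and 5.5, $4\bar d\lambda^2\ge\alpha_m^2e^{-u^2}/(4\pi^2)$. Hence
$$e^{-u^2}\le\frac{4\pi^2m^2\big(\Lambda-(m-1)e_0\big)^2}{87(m-1)\alpha_m^2}.\tag{12}$$

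We next bound $A$ from below. As $w(i)=w(j)=\lambda$, equation (8) gives
$$M_{ij}+M_{ji}=4\lambda d_{ij}(1+\hat w_{ij}-T_i-T_j)\ge4\lambda d_{ij}(\hat w_{ij}+Z_m),$$
where $Z_m=1-\Lambda+(m-2)e_0$. By (9) and the subadditivity of $x^{2/3}$,
$$(a_i+a_j)/\lambda\ge\hat w_{ij}\sqrt{6d_{ij}}\,(1+Z_m/\hat w_{ij})^{2/3}.$$
Sum this over the pairs in $S$, and use (11). We find that for some $\hat w\in(0,1/2]$, with $\hat w=1/2$ if $m=2$,
$$A^2\ge\tfrac32\,(e_0+87\lambda^2\hat w^2)(1+Z_m/\hat w)^{4/3}.$$

This has two consequences. First, $A^2\ge\frac32e_0(1+2Z_2)^{4/3}>0.26$. As $A\le R(u)$ and $R(1.6)^2<0.25$, we get $u<1.6$.

Second, we can use $e_0+87\lambda^2\hat w^2\ge2\sqrt{87e_0}\,\lambda\hat w$ and $\lambda\ge\alpha_m\varphi(0)\varphi(u)$. For $m\ge3$ we also use $(1+y)^{4/3}\ge2.116y$. This gives
$$\frac{A^2}{\varphi(u)}\ge\sqrt{87e_0}\,\varphi(0)\cdot\begin{cases}\frac32(1+2Z_2)^{4/3}&m=2,\\[2pt] 6.34\,Z_m\alpha_m&m\ge3.\end{cases}\tag{13}$$

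The right-hand sides of (12) and (13), rounded up and down respectively, are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| (12), case (I) | 0.76 | 0.69 | 0.48 | 0.23 | | |
| (12), case (II) | 0.70 | 0.74 | 0.69 | 0.57 | 0.40 | 0.19 |
| (13), case (I) | 3.3 | 2.7 | 3.6 | 4.2 | | |
| (13), case (II) | 3.1 | 2.4 | 2.8 | 3.0 | 3.2 | 3.3 |

Since $e^{-1/4}>0.77$, we conclude that $0.5<u<1.6$ and $R(u)^2/\varphi(u)\ge2.4$.

But $R(u)=\int_0^\infty e^{-ux-x^2/2}\,dx$ is log-convex, and hence so is $R^2/\varphi$. The values of $R^2/\varphi$ at $0.5$ and at $1.6$ are both below $2.21$. This is a contradiction. ∎

## 6 MAX NAE-SAT and MAX SAT

*Proof of Theorem 2.3.* In all the cases considered, $\beta_k=N_k(c)$ by Lemma 3.2. Part (iii) follows from Proposition 5.1(III), Proposition 4.1 and, for $k=4$, Lemma 3.3.

For parts (i) and (ii), let $\beta$ be the minimum in the statement. We use induction on $k$. It starts from Lemma 3.3 in part (i), and from $\beta_7\ge\beta$ in part (ii). Thus $N_{k-1}(c)\ge\beta$.

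If $N_k(c)<\beta$, then an extremal configuration is a star by Proposition 5.1, and is symmetric by Proposition 4.1. But then $N_k(c)=s_k\ge\beta$, a contradiction. ∎

By Theorem 2.3(i), Lemma 3.3 and Fact 2.2,
$$\beta_k(c_2)\ge0.863\qquad\text{for all }k\ge3.\tag{14}$$
We use this to handle short clauses at the smaller angle.

**Lemma 6.1** *$\beta_k(c_1)\ge0.8$ for $4\le k\le7$.*

*Proof.* Let $\delta=(c_1-c_2)/4<0.025$, and take a configuration of mass $c_1$. As long as more than four indices remain and some singleton cut has weight below $\delta$, delete the corresponding index. Each deletion decreases $N$, and decreases the mass by less than $\delta$.

If four indices remain, Lemmas 3.2 and 3.3 give $N\ge\frac78(1-6\delta/1.85)>0.8$, since $D_4\ge1.85$.

Otherwise $j\ge5$ indices remain, and every singleton cut has weight at least $\delta$. Subtract $\delta$ from each of these weights and replace $c_1$ by $c_2$. This adds $\delta$ to $\nu$, so no $d_{il}$ changes. The new mass lies between $c_1-7\delta=c_2-3\delta$ and $c_2$. At $c_2$ we have $D_j\ge2.49$. Lemma 3.2 and (14) give $N\ge0.863(1-6\delta/2.49)>0.8$. ∎

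*Proof of Theorem 2.4.* By (14), the angle $0.5720$ gives a ratio of at least 0.863 on every clause of size at least 3. By Theorem 2.3(ii), Lemmas 3.3 and 6.1, and Fact 2.2, the angle $0.4555$ gives a ratio of at least 0.797 on every clause of size at least 2.

It remains to keep the relaxation of polynomial size. By Slepian's inequality [Sle62], a clause of size $k$ fails with probability at most
$$2\int\Phi\big(x\sqrt{c/(1-c)}\big)^k\varphi(x)\,dx,$$
whatever its vectors are. This tends to 0 as $k$ grows. So there is a constant $K$ such that every clause of size above $K$ is satisfied with probability at least $0.9$. We write the canonical constraints only for clauses of size at most $K$, and give the others value 1. The error made in solving the semidefinite program is absorbed by the rounding down in Fact 2.2. This proves part (ii), and part (i) for NAE clauses of size at least 3.

In a satisfiable instance of MAX NAE-SAT, a clause of size 2 forces one literal to be the negation of another. We substitute accordingly, merge repeated literals, and set aside clauses that contain complementary literals, as they are always satisfied. Repeating this leaves a satisfiable instance in which all clauses have size at least 3.

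Finally, as in [Zwi99], a clause $z_1\vee\dots\vee z_k$ is replaced by $\mathrm{NAE}(O,z_1,\dots,z_k)$, where $O$ is one new variable. An assignment is translated back after complementing it, if necessary, so that $O=0$. This preserves the value and increases each clause size by one, which gives the statements about MAX SAT. ∎

## 7 Concluding remarks

We have shown that the two guarantees conjectured for outward rotations in [Zwi99] are correct, and we have proved the underlying conjecture for large angles and for long clauses.

The remaining cases of the conjecture are open. The most interesting is $\gamma=0$, which is plain hyperplane rounding. Lemma 3.1 does not depend on the amount of noise, but Sections 4 and 5 use the noise in an essential way. The higher ratios conjectured in [ABZ06] and [BHPZ21] use other rounding functions, and our results do not cover them.

Assuming the Unique Games Conjecture and P≠NP, there is no $\frac78$-approximation algorithm for MAX NAE-SAT [BHPZ21] or for MAX SAT [BHPZ26]. The hard MAX SAT instances of [BHPZ26] use unit clauses. The best ratio for satisfiable instances of MAX SAT is now known to lie between 0.863 and 0.875, and it would be interesting to know whether it is exactly $\frac78$.
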